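# The Limits of Distributed Averaging for Constrained Randomized Second Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study constrained least squares in dimension $d$ when workers hold independent Gaussian sketches with $m$ rows and a master node sees only averages of their messages. Without constraints, bias-corrected averaging solves the problem in one round as the number of workers grows. We prove that a convex constraint can remove this gain entirely. For $m\ge Cd$, the optimal worst-case error after $T$ rounds is $(\Theta(d/m))^{T+1}$. This holds with infinitely many workers, arbitrary local computation, and messages of nearly $d^2$ numbers. The iterative Hessian sketch attains it with a single sketch. We also show that every sketched estimator has worst-case squared bias $\Omega(d/m)$. For sketches much smaller than $d$ and condition number $\kappa$, averaging needs $\Omega(\sqrt\kappa\log(1/\epsilon))$ rounds in a regime where the unconstrained problem needs one.

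## 1. Introduction

Averaging is the simplest way to combine many small workers. Each worker solves a sketched problem and returns a vector, and the master receives the mean. Bartan and Pilanci (2020) showed how effective this is once the bias of the local solutions is removed. Their distributed iterative Hessian sketch (IHS) reaches error $\epsilon$ in about $\log(1/\epsilon)/\log q$ iterations with $q$ workers. Their messages have length $d$, whereas a sketched Hessian has about $d^2$ entries.

That theorem concerns unconstrained least squares. IHS was designed for least squares over an arbitrary convex set (Pilanci and Wainwright, 2016), and the largest experiment of Bartan and Pilanci comes from an inequality constrained problem. We ask whether bias correction, and the speedup it brings, extends to general constraints and regularizers.

It does not. We let the number of workers be infinite, so that only bias remains, and we let workers compute arbitrary functions of their sketches. In the worst case, the best use of all these workers is to evaluate one gradient per round.

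### 1.1 Previous Work and Our Contributions

Bias correction is well developed for quadratic regularizers. Methods include determinantal averaging (Dereziński and Mahoney, 2019), surrogate sketches (Dereziński et al., 2020), data-driven regularization (Romanov et al., 2024), and higher order resampling (Liu and Schäfer, 2026). For general convex regularizers, Fan et al. (2021) analyze an averaged method related to DANE (Shamir et al., 2014). They prove a gain from averaging only when the regularizer is twice differentiable.

The closest lower bounds are due to Arjevani and Shamir (2015). Their multi-round bounds assume that iterates stay in a prescribed span. Their bound for unrestricted algorithms, which hides a column of a random matrix, covers one round. Neither applies to i.i.d. local data. Bounds that count the bits sent by all workers (Duchi et al., 2014) become empty as $q\to\infty$. Our model is a statistical query model (Kearns, 1998), in which Dagan and Feldman (2020) prove that some learning problems require interaction.

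We prove three lower bounds.

1. The optimal error after $T$ rounds is $(\Theta(d/m))^{T+1}$ (Theorem 1). The bound holds for messages almost as long as the Hessian, at which length one round suffices.
2. No estimator has a worst-case bias of smaller order than the error of a single sketch (Theorem 2).
3. For small sketches, accelerated gradient descent is optimal (Theorem 3). Constraints then raise the number of rounds from one to a power of $d$.

The main tool is Lemma 1. Given one auxiliary sketch, the mean of *any* message is exponentially close to a low degree polynomial in the Hessian. The lemma is related in spirit to iterated bias reduction (Koltchinskii, 2021). We combine it with three classical ideas: pointer chasing (Nisan and Wigderson, 1993), hiding labels in a random code (Wyner, 1975), and a union bound over distributions with short descriptions (Trevisan and Vadhan, 2000). The matching upper bounds use known algorithms.

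### 1.2 Paper Organization

Section 2 defines the model, and Section 3 records when one round suffices. Sections 4, 5 and 6 state the three theorems. Section 7 gives further settings they cover. All proofs follow the references.

## 2. Preliminaries

### 2.1 Problem Setup and Notation

The problem and the error measure are
$$x^*=\arg\min_{x\in\mathcal C}\tfrac12\|Ax-b\|^2,\qquad \operatorname{err}(x)=\|A(x-x^*)\|^2 .$$
The closed convex set $\mathcal C\subset\mathbb R^d$ is known to every node. Unless stated otherwise, it lies in the unit ball. The class $\mathcal P_\kappa$ consists of all $(A,b)$ with $\kappa^{-1}I\preceq A^TA\preceq 2I$ and $\|b\|\le1$.

A sketch is a pair $(SA,Sb)$, where $S$ has $m$ rows and i.i.d. $N(0,1/m)$ entries. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The dimension $d$ is even and at least $C$.

### 2.2 Averaging Methods

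A real function $\varphi$ of a sketch is *admissible* if $\mathbb E\varphi^2\le1$ on every instance of the class considered. This fixes the scale on which precision is measured.

**Definition 1.** An *averaging method* with $T$ rounds, message length $p\ge d$ and precision $r$ is any procedure of the following form.

> **Algorithm 1: General Averaging Method**
>
> The master draws one sketch of its own.
>
> **for** $t=1$ **to** $T$:
> - Using everything it has seen, the master broadcasts admissible functions $\varphi_1,\dots,\varphi_p$.
> - Each of $q$ workers draws a fresh sketch and evaluates these functions.
> - The master receives each average $\bar\varphi_i$, rounded to $2^{-r}\lfloor 2^r\bar\varphi_i+U\rfloor$ with a fresh uniform $U\in[0,1)$.
>
> The master outputs any function $\hat x$ of what it has seen.

Computation and broadcasts are unlimited, and the master may use randomness. We write
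$$B=pT(r+2).$$

The proofs take $q=\infty$, meaning $\bar\varphi_i=\mathbb E\varphi_i$. The master then receives at most $B$ bits. Theorems 1 and 3 also hold for every $q\ge(100pT2^r)^2$. Indeed, with the same $U$, each rounded average differs from its limit with probability at most $2^r/\sqrt q$, so the two runs agree with probability $0.99$.

For smaller $q$, the lower bounds apply to any method whose guarantee uses only that each average is within $2^{-r}$ of its mean. They do not cover methods that read individual messages from digits below the sampling noise.

One iteration of distributed IHS takes two rounds in this model, one for the gradient and one for the update direction.

## 3. Averaging in a Single Round

**Proposition 1.** *Let $q=\infty$ and consider $\mathcal P_\kappa$.*

*(a) Let $\mathcal C=\mathbb R^d$, $\epsilon\le1/2$ and $k=\lceil C\sqrt\kappa\log(1/\epsilon)\rceil$. If $m\ge k$ and $r\ge Ck\log(\kappa d)$, one round with $p=d$ gives error at most $\epsilon$.*

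*(b) For any $\mathcal C$ in the unit ball, one round with $p=d(d+3)/2$ gives error at most $C\kappa d^24^{-r}$.*

Part (a) uses products of independent Hessian samples, as in Agarwal et al. (2017). The proposition shows that a lower bound needs both a constraint and messages shorter than the Hessian.

## 4. Constrained Distributed Iterative Hessian Sketch

The next algorithm uses the workers only to compute gradients.

> **Algorithm 2: IHS at the Master**
>
> The master draws $(SA,Sb)$ and sets $x_0=\arg\min_{x\in\mathcal C}\|SAx-Sb\|^2$.
>
> **for** $t=0$ **to** $T-1$:
> - Obtain $g_t$, the rounded average of the workers' sketched gradients at $x_t$.
> - Set $x_{t+1}=\arg\min_{x\in\mathcal C}\frac12\|SA(x-x_t)\|^2+g_t^Tx$.

**Theorem 1 (Optimal Error Decay).**

*(a) Let $m\ge Cd$. For every $\mathcal C$ and every instance in $\mathcal P_\kappa$, Algorithm 2 satisfies, with probability at least $0.9$,*
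$$\operatorname{err}(x_T)\le(Cd/m)^{T+1}+C\kappa d\,4^{-r}.$$

*(b) Let $m\ge d$, $(T+1)^2B\le d^2$ and $r\le d/\log d$. There is a polytope $\mathcal C$ such that every averaging method has an instance in $\mathcal P_2$ on which, with probability at least $0.9$,*
$$\operatorname{err}(\hat x)\ge(cd/m)^{T+1}.$$

Part (a) follows the analysis of Pilanci and Wainwright (2016). The instances in part (b) have $b=0$ and $\|Ax^*\|=\Theta(1)$, so the bound also holds for relative error.

**Corollary 1.** *Let $m\ge Cd$, $\epsilon\le(d/m)^4$, $r=\lceil C\log(d/\epsilon)\rceil$ and $d\le p\le cd^2/\log^4(d/\epsilon)$. The number of rounds needed to guarantee error $\epsilon$ with probability $0.9$, for all $\mathcal C$ and all instances in $\mathcal P_2$, is*
$$\Theta\!\left(\frac{\log(1/\epsilon)}{\log(m/d)}\right).$$

*Remark:* In the unconstrained bound of Bartan and Pilanci, the denominator is of order $\log(qm/d)$. The constraint removes the factor $q$.

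## 5. Bias Correction for Constrained Least Squares

We next consider non-iterative averaging. Each worker returns an estimate $\hat x(SA,Sb)$, and the average converges to $\mathbb E\hat x$.

**Theorem 2 (Unavoidable Bias).** *Let $d\le m\le e^{\sqrt d}$. There is a polytope $\mathcal C$ with the following property. Every estimator satisfying $\mathbb E\|\hat x\|^2\le e^{\sqrt d}$ on $\mathcal P_2$ has an instance in $\mathcal P_2$ with*
$$\|A(\mathbb E\hat x-x^*)\|^2\ge c\,d/m .$$

A single uncorrected sketch has error $O(d/m)$ by Theorem 1(a) with $T=0$. Thus any correction, followed by averaging, gains at most a constant factor in the worst case.

## 6. Averaging with Small Sketches

Serverless workers often have $m\ll d$. In this regime the cost of a constraint is polynomial.

**Theorem 3 (Optimality of Accelerated Gradient Descent).** *Let $\kappa\ge4$ and*
$$\kappa^3(T+1)^3\,(m+r+B/d)\log^2d\le cd .$$
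*There is a polytope $\mathcal C$ such that every averaging method has an instance in $\mathcal P_\kappa$ on which, with probability at least $0.9$,*
$$\operatorname{err}(\hat x)\ge\tfrac1{32}\,\kappa^{-3/2}\big(1-\kappa^{-1/2}\big)^{4T}.$$

Accelerated projected gradient descent is an averaging method with $p=d$. Its error is at most $C(1-(2\kappa)^{-1/2})^T+C\kappa^2d4^{-r}$ (Schmidt et al., 2011, Proposition 4). In the range of Theorem 3, with $\epsilon\le c\kappa^{-2}$ and $r\ge C\log(d/\epsilon)$, the optimal number of rounds is therefore $\Theta(\sqrt\kappa\log(1/\epsilon))$.

*Remark:* Take $\kappa=d^{1/6}$, $\epsilon=1/d$ and $p=d$, with $m$ and $r$ of the sizes required in Proposition 1(a). The unconstrained problem takes one round. The constrained problem takes $\Omega(d^{1/12}\log d)$ rounds.

## 7. Example Applications

**Lipschitz regularizers.** In our instances, minus the gradient at $x^*$ lies in the normal cone of $\mathcal C$ and has norm at most $2$. Hence $x^*$ also minimizes $\frac12\|Ax-b\|^2+2\operatorname{dist}(x,\mathcal C)$ over $\mathbb R^d$. All three lower bounds hold for this convex regularizer.

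**Heterogeneous workers.** A smaller Gaussian sketch is a function of a larger one. With $q=\infty$, the bounds therefore cover any fixed mixture of sketch sizes at most $m$.

**Distributed regression.** The rows of $\sqrt m\,(SA,Sb)$ are i.i.d. Gaussian. The bounds therefore apply to constrained regression with $m$ fresh Gaussian samples per worker and round.

## 8. Conclusion

For general convex constraints, averaging cannot beat the rates obtained from gradients and one sketch unless the messages are nearly as long as the Hessian. Our polytopes are random and have very many vertices, so the results do not determine the rate for any particular structured constraint. They show that a successful bias correction must use more than convexity. We have not treated non-Gaussian sketches or optimized the parameter range in Theorem 3.

## References

- Agarwal, N., Bullins, B., and Hazan, E. Second-order stochastic optimization for machine learning in linear time. *JMLR*, 2017.
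- Arjevani, Y. and Shamir, O. Communication complexity of distributed convex learning and optimization. arXiv:1506.01900, 2015.
- Bartan, B. and Pilanci, M. Distributed averaging methods for randomized second order optimization. arXiv:2002.06540, 2020.
- Barthe, F., Cordero-Erausquin, D., Ledoux, M., and Maurey, B. Correlation and Brascamp–Lieb inequalities for Markov semigroups. *IMRN*, 2011.
- Dagan, Y. and Feldman, V. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.
- Dereziński, M. and Mahoney, M. W. Distributed estimation of the inverse Hessian by determinantal averaging. arXiv:1905.11546, 2019.
- Dereziński, M., Bartan, B., Pilanci, M., and Mahoney, M. W. Debiasing distributed second order optimization with surrogate sketching and scaled regularization. arXiv:2007.01327, 2020.
- Duchi, J., Jordan, M., Wainwright, M., and Zhang, Y. Optimality guarantees for distributed statistical estimation. arXiv:1405.0782, 2014.
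- Fan, J., Guo, Y., and Wang, K. Communication-efficient accurate statistical estimation. arXiv:1906.04870, 2021.
- Halko, N., Martinsson, P.-G., and Tropp, J. Finding structure with randomness. *SIAM Review*, 2011.
- Kearns, M. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.
- Koltchinskii, V. Asymptotically efficient estimation of smooth functionals of covariance operators. *JEMS*, 2021.
- Liu, Y. and Schäfer, F. Debiasing sketched ridge regression: a functional estimation perspective. arXiv:2611.41765, 2026.
- Nisan, N. and Wigderson, A. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.
- Pilanci, M. and Wainwright, M. Iterative Hessian sketch. *JMLR*, 2016.
- Romanov, E., Zhang, F., and Pilanci, M. Newton meets Marchenko–Pastur. arXiv:2410.01374, 2024.
- Schmidt, M., Le Roux, N., and Bach, F. Convergence rates of inexact proximal-gradient methods for convex optimization. *NIPS*, 2011.
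- Shamir, O., Srebro, N., and Zhang, T. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.
- Trevisan, L. and Vadhan, S. Extracting randomness from samplable distributions. *FOCS*, 2000.
- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Wyner, A. The wire-tap channel. *Bell System Technical Journal*, 1975.

## 9. Supplementary File

The lower bounds share one construction. The Hessian contains an orthogonal matrix $W$. One column of $W$ is a codeword whose label names a second column, whose label names a third, and so on. We show that each round uncovers at most one label. We then build a polytope whose optimal vertex reveals the whole path.

### 9.1 Auxiliary Lemmas

We use the standard covariance bound (Vershynin, 2018, Section 4.7). If $X$ has $k\ge d$ i.i.d. $N(0,H)$ rows, then with probability at least $1-2e^{-d}$,
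$$\|X^TX-kH\|\le C\|H\|\sqrt{kd}.\tag{1}$$

**Lemma 1 (Polynomial surrogate).** *Let $D\ge1$ and $M\ge C_1(m+D)$, where $C_1$ is a large absolute constant. Let $\varphi$ be a measurable function on $\mathbb R^{m\times d}$. One can assign to each $X\in\mathbb R^{M\times d}$ a polynomial $P_X$ of degree at most $D$ in the entries of a $d\times d$ matrix such that, for every $H\succ0$ with $\mathbb E_H\varphi^2\le1$,*
$$\mathbb E_H\big(P_X(H)-\mathbb E_H\varphi\big)^2\le4^{-D}.$$
*Here $\mathbb E_H$ refers to i.i.d. $N(0,H)$ rows.*

*Proof.* Let $O$ be a uniform $m\times M$ matrix with orthonormal rows, and put $F(X)=\mathbb E_O\varphi(OX)$. This function does not depend on $H$, and $\mathbb E_HF=\mathbb E_H\varphi$.

Fix $H$, and let $\varphi_j$ and $F_j$ be the Hermite components of degree $j$. Then $F_j=\mathbb E_O\varphi_j(OX)$. Let $O'$ be an independent copy of $O$, and let $\sigma=\|OO'^T\|$. After whitening, $OX$ and $O'X$ have cross-covariance $OO'^T\otimes I_d$. Its $j$-th tensor power has norm $\sigma^j$, so
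$$\|F_j\|_2^2=\mathbb E\,\varphi_j(OX)\varphi_j(O'X)\le\mathbb E[\sigma^j]\,\|\varphi_j\|_2^2 .$$

Write $x_i$ for the rows of $X$. The Ornstein–Uhlenbeck operator
$$\mathcal N_H=\sum_{i=1}^M\big(x_i^T\nabla_i-\operatorname{tr}(H\nabla_i^2)\big)$$
multiplies $F_j$ by $j$, and it is affine in $H$. Define
$$P_X(H)=\Big[\prod_{i=1}^D\big(1-\mathcal N_H/i\big)F\Big](X).$$
The product fixes $F_0$ and annihilates $F_1,\dots,F_D$. For $j>D$ it multiplies $F_j$ by $\pm\binom{j-1}D$. For $0\le y<1$ we have $\sum_{j>D}\binom{j-1}Dy^j=(y/(1-y))^{D+1}$. Bounding each term by this sum with $y=\sqrt\sigma$ gives
$$\sum_{j>D}\binom{j-1}D^2\|F_j\|_2^2\le\mathbb E\Big(\frac{\sqrt\sigma}{1-\sqrt\sigma}\Big)^{2D+2}.\tag{2}$$

To bound the right side, let $G_1\in\mathbb R^{m\times m}$ and $G_2\in\mathbb R^{(M-m)\times m}$ be independent standard Gaussian matrices. The variable $\sigma^2$ has the law of $\max_z\|G_1z\|^2/(\|G_1z\|^2+\|G_2z\|^2)$. Hence $\sigma^2/(1-\sigma^2)\le R^2$ with $R=\|G_1\|\|G_2^\dagger\|$, and
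$$\frac{\sqrt\sigma}{1-\sqrt\sigma}\le\frac{4\sqrt\sigma}{1-\sigma^2}\le4\sqrt R\,(1+R^2).$$
Let $\ell=5(D+1)$. Gaussian concentration bounds the $L^\ell$ norm of $\|G_1\|$ by $C(\sqrt m+\sqrt\ell)$. Halko et al. (2011, Proposition 10.4) show that for $t\ge1$,
$$\Pr\Big(\|G_2^\dagger\|\ge t\,\frac{e\sqrt{M-m}}{M-2m+1}\Big)\le t^{-(M-2m+1)}.$$
So $\|R\|_{L^\ell}\le C/\sqrt{C_1}$. For large $C_1$, the right side of (2) is at most $4^{-D}$.

Finally, finiteness of (2) places $F$ in the Gaussian Sobolev space of order $2D$. Its weak derivatives up to that order are therefore functions, and they do not depend on $H$. Fix their versions as limits of mollifications. Expanding the product then exhibits $P_X(H)$ as a polynomial of degree at most $D$ in $H$. ∎

**Lemma 2 (Barthe et al., 2011).** *Let $U$ be Haar distributed on $O(k)$, $k\ge3$. If $A_1,\dots,A_s$ are subsets of the unit sphere of measure at most $\beta$, then $\Pr(Ue_i\in A_i\text{ for all }i\le s)\le\beta^{s/2}$.*

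*Proof.* We recall the argument. It suffices to prove $\mathbb E\prod_if_i(Ue_i)^{1/2}\le\prod_i(\mathbb Ef_i)^{1/2}$ on $SO(k)$ for smooth $f_i>0$. The heat flow preserves functions of a single column. Let $e^{h_i}$ be the evolution of $f_i(Ue_i)$, and put $\Phi=\exp(\frac12\sum_ih_i)$. Integration by parts gives
$$\frac{d}{dt}\mathbb E\Phi=\mathbb E\,\Phi\Big(\tfrac12\sum_i|\nabla h_i|^2-\tfrac14\Big|\sum_i\nabla h_i\Big|^2\Big).$$
The rotations of pairs of columns form an orthonormal frame, and each affects only two of the $h_i$. So the derivative is nonnegative. Letting $t\to\infty$ proves the claim. ∎

### 9.2 The Hidden Path

**Instances.** Let $n=d/2$ and $0<\theta<1$. For $W\in O(n)$ put
$$H_W=\begin{pmatrix}I&-\theta W^T\\-\theta W&I\end{pmatrix},\qquad A=H_W^{1/2},\qquad b=0 .$$
The eigenvalues of $H_W$ are $1\pm\theta$, and $H_W^{-1}=H_{-W}/(1-\theta^2)$. Let $X$ have i.i.d. rows $(y_i,z_i)\sim N(0,H_W)$. Its density is $e^{\langle\Lambda(X),W\rangle}$ times a factor free of $W$, where
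$$\Lambda(X)=-\frac{\theta}{1-\theta^2}\sum_iz_iy_i^T.\tag{3}$$

**Parameters.** Assume $T\le d^{1/3}$ and $pT\le d^2$. The hypotheses of Theorems 1(b) and 3 imply both. Set
$$\tau=\frac1{100(T+2)},\quad N=\Big\lfloor\frac n{T+2}\Big\rfloor,\quad s=\lfloor\tau N\rfloor\ge\frac{cd}{(T+1)^2},$$
$$D=r+\lceil3\log_2d\rceil,\qquad M=\lceil C_1(m+D)\rceil .$$

Let $X_0=\sqrt m\,SA$ be the master's sketch. Let $X$ be an independent auxiliary sample with $M$ rows. Write $\|\cdot\|_{(2s)}$ for the sum of the $2s$ largest singular values. Given a number $h$, call a sample *good* if its matrix (3) satisfies $\|\Lambda\|_{(2s)}\le hs/32$. For a large absolute constant $C_0$, we assume
$$h\ge C_0D\log d,\qquad hs\ge8B,\qquad \Pr_W(X_0\text{ and }X\text{ are good})\ge1-\tau\ \text{ for all }W.\tag{H}$$

**The tree.** Index $(T+2)N$ of the standard basis vectors of $\mathbb R^n$ as $e_{j,a}$, with layer $0\le j\le T+1$ and label $a\in[N]$. A *list of depth $j$* is
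$$v=(a_0;\ w_0,a_1;\ \dots;\ w_{j-1},a_j),$$
where the $w_l$ are orthonormal. Let $\nu_v$ be Haar measure on $O(n)$ conditioned on $We_{l,a_l}=w_l$ for all $l<j$. It does not depend on the last label $a_j$. We call $(j,a_j)$ the *open column* of $v$. Under $\nu_v$, each unprescribed column is uniform on the unit sphere $\mathbb S_v$ of $\{w_0,\dots,w_{j-1}\}^\perp$.

The root is $(a_0)$, with $a_0$ chosen in the proof of Lemma 5. Each node $v$ of depth at most $T$ has $J=\lceil e^{5h}\rceil$ children $(v,w,a)$. The pairs $(w,a)$ are independent and uniform on $\mathbb S_v\times[N]$. The hard distribution picks a uniform leaf $P$, of depth $T+1$, and then draws $W\sim\nu_P$.

**The game.** Polynomials of degree at most $D$, restricted to $O(n)$, form a space of dimension $V\le d^{2D}$. Let $\mathcal Q$ be a $d^{-3}$-net, in the supremum norm, of its ball of radius $e^{nh}$. Add the constants $0$ and $1$. We can take $|\mathcal Q|\le2+(3d^3e^{nh})^V$.

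A player knows the tree and sees $\omega$, which consists of $X_0$, $X$ and independent coins.

1. In each of $T$ rounds, the player chooses $p$ elements $Q\in\mathcal Q$ and learns the integers $\lfloor Q(W)\rfloor$, clipped to $[-2^r,2^r]$.
2. The player is then told the parent of $P$ and chooses $Q_1,\dots,Q_N\in\mathcal Q$.
3. The player's *guess* is $\arg\max_aQ_a(W)$, with ties broken by order. It is correct if it equals $a_{T+1}$.

By choosing constants in step 2, the player can guess any given label.

**Lemma 3 (Simulation).** *Assume (H). Let $\varphi$ be admissible and let $U$ be uniform on $[0,1)$, independent of $X$. One can select $Q\in\mathcal Q$ from $(\varphi,X,U)$ so that, for every $W$,*
$$\Pr_W\big(X\text{ is good and }\lfloor Q(W)\rfloor\ne\lfloor2^r\mathbb E_W\varphi+U\rfloor\big)\le5d^{-3}.$$
*Consequently, a player can reproduce the run of any averaging method with probability at least $0.99$, for every $W$.*

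*Proof.* Write $P_X(W)$ for the polynomial of Lemma 1 evaluated at $H_W$. Then $\mathbb E_{W'}P_X(W')^2\le4$ for every $W'$.

If $X$ is good, the nuclear norm of $\Lambda(X)$ is at most $nh/64$. By (3), the densities of $X$ under $W$ and $W'$ then differ by a factor of at most $e^{nh}$. Integrating over Haar distributed $W'$ gives
$$\mathbb E_W\big[1_{X\text{ good}}\,\|P_X\|^2_{L^2(O(n))}\big]\le4e^{nh}.$$
The polynomial space is translation invariant, so $\|P_X\|_\infty^2\le V\|P_X\|_{L^2}^2$. By Markov's inequality and (H), the probability that $X$ is good and $\|2^rP_X+U\|_\infty>e^{nh}$ is at most $d^{-3}$.

Let $Q$ be a nearest element of $\mathcal Q$ to $2^rP_X+U$. When $\|2^rP_X+U\|_\infty\le e^{nh}$, the value $Q(W)$ differs from $2^r\mathbb E_W\varphi+U$ by at most
$$\Delta=2^r|P_X(W)-\mathbb E_W\varphi|+d^{-3}.$$
The variable $\Delta$ is independent of $U$, and $\mathbb E\Delta\le2d^{-3}$ by Lemma 1. The floors can differ only if $2^r\mathbb E_W\varphi+U$ lies within $\Delta$ of an integer. This has probability at most $4d^{-3}$, which proves the first claim.

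For the second claim, the player runs the master's program, using its coins for the master's randomness and for rounding. It answers each $\varphi$ by $2^{-r}$ times the clipped value of $\lfloor Q(W)\rfloor$. Given $W$, the true run is independent of $X$. So the first claim applies to each of the $pT$ functions in the true run. The runs agree except with probability $\tau+5pTd^{-3}\le0.01$. ∎

**Exposed columns.** Given $W$, the law of $\omega$ is $e^{\langle\Lambda,W\rangle}\mathfrak m(d\omega)$, where $\Lambda=\Lambda(X_0)+\Lambda(X)$ and $\mathfrak m$ is free of $W$. Round the entries of $\Lambda$ to multiples of $\tau/n^2$ and call the result $\hat\Lambda$. Then $|\langle\hat\Lambda-\Lambda,W\rangle|\le\tau$.

Call $\omega$ good if both samples are good, and define
$$K_W(d\omega)=1_{\omega\text{ good}}\;e^{\langle\hat\Lambda,W\rangle}\,\mathfrak m(d\omega).$$
This measure has mass in $[1-2\tau,1+2\tau]$. It is at most $e^\tau$ times the true law of $\omega$.

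Fix a player and $\omega$. The answers in the first $t$ rounds partition $O(n)$ into at most $2^B$ *cells*. For a list $v$ and a cell $E$ with $\nu_v(E)>0$, consider the probability measure proportional to $1_Ee^{\langle\hat\Lambda,W\rangle}\nu_v(dW)$. Let $\psi_{E,i}$ be the density of an unprescribed column $i$ under this measure, relative to the uniform measure on $\mathbb S_v$.

For $W\in E$, call column $i$ *exposed at time $t$ relative to $v$* if $\psi_{E,i}(We_i)>e^h$. In cells of $\nu_v$-measure zero, no column is called exposed.

**Lemma 4 (Few columns are exposed).** *Assume (H). Let $v$ be any list of depth $j\le T$, and let $t\le T$. Under $\nu_v(dW)K_W(d\omega)$, the measure of the event that column $(j,a)$ is exposed at time $t$, averaged over $a\in[N]$, is at most $3\tau$.*

*Proof.* Fix a good $\omega$, and let $\tilde\nu$ be the probability measure proportional to $e^{\langle\hat\Lambda,W\rangle}\nu_v$. Let $I$ be a set of $s$ unprescribed columns.

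Take any two possible values of these $s$ columns. Some orthogonal matrix $R$ maps the first to the second and is the identity on the orthogonal complement of their joint span. It fixes the prescribed columns. So $W\mapsto RW$ maps one conditional Haar measure to the other. The matrix $RW-W$ has rank at most $2s$ and norm at most $2$. Hence
$$|\langle\hat\Lambda,RW-W\rangle|\le2\|\Lambda\|_{(2s)}+2\tau\le hs/8+2\tau .$$
Therefore the law of the columns in $I$ under $\tilde\nu$ is at most $e^{hs/8+2\tau}$ times their law under $\nu_v$.

Each set $\{\psi_{E,i}>e^h\}$ has uniform measure at most $e^{-h}$. Apply Lemma 2 and take a union bound over $E$ and $I$. By (H),
$$\tilde\nu(\text{at least }s\text{ columns are exposed})\le2^Bn^se^{hs/8+2\tau}e^{-hs/2}\le e^{-hs/8+2\tau}\le\tau .$$
The expected fraction of exposed columns in layer $j$ is thus at most $s/N+\tau\le2\tau$. Integrating over $\omega$ multiplies this by at most $1+2\tau$. ∎

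**Lemma 5 (The last label is hidden).** *Assume (H). With probability at least $0.9$ over the tree, every player guesses incorrectly with probability at least $0.94$.*

*Proof.* For $j\le T$, choose a uniform node $v$ of depth $j$ and use the measure $\nu_v(dW)K_W(d\omega)$. Let $G_j$ be the measure of the event that the open column of $v$ is not exposed at time $j$ relative to $v$. Let $G_{T+1}$ be the measure of an incorrect guess when $v$ is a uniform leaf.

Exposure at time $0$ depends on neither the player nor the tree. By Lemma 4 we can choose $a_0$ so that $G_0\ge1-5\tau$. We will show that $G_{j+1}\ge G_j-5\tau$.

*Step 1: a finite family of tests.* Fix a node $v$ of depth $j\le T$, a good $\omega$, and a cell $E$ at time $j$ with
$$Z=\int_Ee^{\langle\hat\Lambda,W\rangle}d\nu_v>0 .$$
Write $\nu_{v,w}$ for $\nu_{(v,w,a)}$. The density of the open column is
$$\psi(w)=Z^{-1}\int_Ee^{\langle\hat\Lambda,W\rangle}d\nu_{v,w}.$$
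For $j<T$, let $\Psi(w,a,W)$ indicate that column $(j+1,a)$ is not exposed at time $j+1$ relative to $(v,w,a)$. For $j=T$, let it indicate that the guess differs from $a$. Define
$$g(w,a)=1_{\psi(w)\le e^h}\;Z^{-1}\int_E\Psi(w,a,W)\,e^{\langle\hat\Lambda,W\rangle}\,d\nu_{v,w}\ \in[0,e^h].$$

The queries of round $j+1$, or the final polynomials if $j=T$, are the same throughout $E$. So, given $v$, the function $g$ is determined by $\hat\Lambda$, at most $pT+N$ elements of $\mathcal Q$, and at most $B$ bits of answers. The entries of $\Lambda$ are bounded by $nh$. The logarithm of the number of possible functions $g$ is therefore at most
$$n^2\log(3n^3h/\tau)+(d^2+d)\log|\mathcal Q|+B\le e^h .$$
Here we used $V\le e^{2h/C_0}$ and $d\le e^{h/C_0}$. This family of functions depends on neither the player nor the descendants of $v$.

*Step 2: the children pass every test.* By Hoeffding's inequality, the average of a fixed $g$ over the $J$ children of $v$ is at least $\mathbb E_{w,a}g-\tau$, except with probability
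$$\exp(-2J\tau^2e^{-2h})\le\exp(-2e^{2h}).$$
Take a union bound over the $\exp(e^h)$ functions and the at most $2J^T$ internal nodes. With probability at least $0.9$, the inequality holds for all of them. Fix such a tree.

*Step 3: induction.* Multiply the inequality of Step 2 by $Z$. Then sum over cells, integrate over good $\omega$ against $\mathfrak m$, and average over $v$.

- The average over children contributes at most $G_{j+1}$.
- The term $\tau$ contributes at most $2\tau$.
- Since $\nu_v=\mathbb E_w\nu_{v,w}$, the term $\mathbb E_{w,a}g$ contributes the measure of the event that the open column is unexposed at time $j$ and $\Psi=1$. In this event $w$ is the value of the open column, and $a$ is uniform and independent of everything else.

For $j<T$, Lemma 4 applied to $\nu_{v,w}$ for each $w$ shows that $\{\Psi=0\}$ has measure at most $3\tau$. For $j=T$, its measure is at most $(1+2\tau)/N\le3\tau$. Hence $G_{j+1}\ge G_j-5\tau$.

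It follows that $G_{T+1}\ge1-5(T+2)\tau=0.95$. The true probability of an incorrect guess is at least $0.95e^{-\tau}\ge0.94$. ∎

**The polytope.** Fix $\alpha>0$, $0<\rho<1$ and $0<\gamma<\theta$. For each leaf $P$ define
$$x_P=\alpha\Big(\sum_{j=0}^T\rho^je_{j,a_j},\ \ \gamma\sum_{j=0}^T\rho^jw_j\Big),\qquad\mathcal C=\operatorname{conv}\{x_P\}.$$
Let $P'\ne P$ be another leaf, and suppose the two paths branch at a node of depth $i$. Their *tails* are $t=\sum_{j\ge i}\rho^jw_j$ and $t'=\sum_{j\ge i}\rho^jw_j'$.

**Lemma 6 (The path is the solution).** *Suppose that a leaf $P$ satisfies, for every $P'\ne P$,*
$$\gamma(\theta-\gamma)\frac{\|t-t'\|^2}{2\|t\|^2}\ge(1-\theta\gamma)\rho^2.\tag{4}$$
*Then $x^*=x_P$ for every $W$ in the support of $\nu_P$.*

*Proof.* By scaling, take $\alpha=1$. Since $We_{j,a_j}=w_j$ and $W^Tw_j=e_{j,a_j}$,
$$H_Wx_P=\Big((1-\theta\gamma)\sum_j\rho^je_{j,a_j},\ \ -(\theta-\gamma)\sum_j\rho^jw_j\Big).$$
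The two paths share $a_0,\dots,a_i$ and $w_0,\dots,w_{i-1}$. The shared vectors are orthogonal to both tails, and $\|t\|=\|t'\|$. Thus
$$\langle H_Wx_P,x_{P'}-x_P\rangle\ge-(1-\theta\gamma)\sum_{j=i+1}^T\rho^{2j}+\tfrac12\gamma(\theta-\gamma)\|t-t'\|^2 .$$
The sum is at most $\rho^2\|t\|^2$, so the right side is nonnegative by (4). This is the first order optimality condition on $\mathcal C$. ∎

**Lemma 7 (From labels to error).** *Assume (H) and fix a tree as in Lemma 5. Suppose that at least $99\%$ of the leaves satisfy (4) and have $w_T$ at distance at least $\delta$ from the vectors of all their siblings. Then every averaging method has an instance on which, with probability at least $0.9$,*
$$\operatorname{err}(\hat x)\ge\tfrac14(1-\theta)(\alpha\gamma\delta)^2\rho^{2T}.$$

*Proof.* The player simulates the method by Lemma 3. On learning the parent of $P$, it finds the child $P'$ whose vertex is nearest to the simulated output and guesses the label of $P'$.

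With probability at least $0.94-0.01-0.01$, the guess is incorrect, the simulation is exact, and $P$ has the two stated properties. In that case $x^*=x_P$ and $P'\ne P$, so
$$\|\hat x-x^*\|\ge\tfrac12\|x_P-x_{P'}\|\ge\tfrac12\alpha\gamma\rho^T\delta .$$
Now use $H_W\succeq(1-\theta)I$. Passing to finite $q$ costs at most another $0.01$. The resulting probability is an average over instances, so some instance attains it. ∎

### 9.3 Proofs of Results in Section 3

**Proof of Proposition 1.** (a) Let $y_1,\dots,y_k$ be the Chebyshev nodes of $[1/\kappa,2]$. Then $|\prod_i(1-y/y_i)|\le\sqrt\epsilon/2$ on that interval. Let $(a_i,b_i)$ be the rows of $\sqrt m\,(SA,Sb)$. Each worker computes
$$z_0=0,\qquad z_i=z_{i-1}-y_i^{-1}a_i(a_i^Tz_{i-1}-b_i).$$
Independence of the rows gives $\mathbb Ez_k-x^*=-\prod_i(I-A^TA/y_i)x^*$. Since $\|Ax^*\|\le1$, we get $\|A(\mathbb Ez_k-x^*)\|\le\sqrt\epsilon/2$.

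Induction gives $(\mathbb E\|z_k\|^2)^{1/2}\le L:=(C\kappa d)^k$, so the coordinates of $z_k/L$ are admissible. Rounding adds at most $\sqrt{2d}\,L2^{-r}\le\sqrt\epsilon/2$.

(b) Workers send the entries of $(SA)^TSA$ and $(SA)^TSb$, divided by a constant. The master minimizes the resulting quadratic over $\mathcal C$. Its gradient has error at most $Cd2^{-r}$ on the unit ball. Adding the two optimality conditions gives
$$\operatorname{err}(\hat x)\le Cd2^{-r}\|\hat x-x^*\|\le Cd2^{-r}\sqrt{\kappa\operatorname{err}(\hat x)}.\qquad∎$$

### 9.4 Proofs of Results in Section 4

**Proof of Theorem 1(a).** Apply (1) to an orthonormal basis of the range of $[A\ b]$. With probability at least $0.99$, all $y,z$ in that range satisfy
$$|\langle Sy,Sz\rangle-\langle y,z\rangle|\le\eta\|y\|\|z\|,\qquad\eta=C\sqrt{d/m}\le1/4 .$$
Let $u_t=A(x_t-x^*)$ and $z=Ax^*-b$. Then $\|z\|\le5/2$, and optimality of $x^*$ gives $\langle z,u_t\rangle\ge0$.

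Optimality of $x_0$ gives $\|Su_0\|^2\le-\langle Sz,Su_0\rangle\le\eta\|z\|\|u_0\|$. Hence $\|u_0\|\le5\eta$.

The coordinates of a sketched gradient are admissible after division by a constant. So $g_t=A^T(u_t+z)+\xi_t$ with $\|\xi_t\|\le C\sqrt d\,2^{-r}$. Optimality of $x_{t+1}$ gives
$$\|Su_{t+1}\|^2\le\langle Su_t,Su_{t+1}\rangle-\langle u_t,u_{t+1}\rangle+\sqrt\kappa\,\|\xi_t\|\|u_{t+1}\|.$$
Thus $\|u_{t+1}\|\le2\eta\|u_t\|+C\sqrt{\kappa d}\,2^{-r}$. Iterating proves the claim. ∎

**Proof of Theorem 1(b).** Take $\theta=\frac12\sqrt{d/m}$, so that the instances lie in $\mathcal P_2$. Here $D\le d\le m$, and hence $M\le Cm$. By (1) and (3), with probability at least $1-4e^{-d}$, both $\Lambda(X_0)$ and $\Lambda(X)$ have operator norm at most
$$C\theta\big(\theta M+\sqrt{Md}\big)\le Cd .$$
Also $D\log d\le2d$ and $B\le d^2/(T+1)^2\le Cds$. So (H) holds with $h=C_2d$ for an absolute constant $C_2$.

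Call a leaf *separated* if each of its vectors $w_j$ is at distance at least $\delta$ from the vectors of all siblings at that level. On the unit sphere of $\mathbb R^k$, a cap of Euclidean radius $\delta\le1$ has measure at most $\delta^{k-1}$. So a given leaf fails to be separated with probability at most $(T+1)J\delta^{n-T-1}$. Since $J\le e^{5C_2d+1}$, this is at most $10^{-3}$ for a small absolute constant $\delta$. By Markov's inequality, some tree satisfies Lemma 5 and has at least $99\%$ separated leaves.

Take $\alpha=1/2$, $\gamma=\theta/2$ and $\rho=\theta\delta/8$. Then $\mathcal C$ lies in the unit ball. For a separated leaf,
$$\|t-t'\|\ge\rho^i\Big(\delta-\frac{2\rho}{1-\rho}\Big)\ge\frac{\rho^i\delta}2,\qquad\|t\|^2\le2\rho^{2i}.$$
The left side of (4) is therefore at least $\theta^2\delta^2/64=\rho^2$, so (4) holds. Lemma 7 gives
$$\operatorname{err}(\hat x)\ge\tfrac12\rho^{2T+2}=\tfrac12\Big(\frac{\delta^2d}{256\,m}\Big)^{T+1}.\qquad∎$$

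**Proof of Corollary 1.** The upper bound follows from Theorem 1(a). For the lower bound we may assume $T\le\log(1/\epsilon)$. The hypotheses of Theorem 1(b) then hold. Success requires $\epsilon\ge(cd/m)^{T+1}\ge(d/m)^{2T+2}$. Since $\epsilon\le(d/m)^4$, this gives $T\ge\log(1/\epsilon)/(4\log(m/d))$. ∎

### 9.5 Proofs of Results in Section 5

**Proof of Theorem 2.** Use the tree and parameters from the proof of Theorem 1(b), with $T=0$ and $r=\lfloor d/\log d\rfloor$. Replace the vertices by
$$x_P=\tfrac12\big(e_{0,a_0}+\rho e_{1,a_1},\ \gamma w_0\big).$$
Let $P$ be separated, let $P'\ne P$, and put $\Delta=\|w_0-w_0'\|\ge\delta$. For $W$ in the support of $\nu_P$,
$$4\langle H_Wx_P,x_{P'}-x_P\rangle\ge-\rho^2+\tfrac12\gamma(\theta-\gamma)\Delta^2-\theta\rho\gamma\Delta\ge\theta^2\Delta^2\Big(\frac18-\frac1{64}-\frac1{32}\Big)>0 .$$
So $x^*=x_P$.

Suppose that $\|\mathbb E\hat x-x^*\|<\rho/8$ on all these instances. Among the layer-$1$ coordinates of the first block of $\mathbb E\hat x$, coordinate $a_1$ then exceeds every other by at least $\rho/4$.

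Apply Lemma 3 to these $N$ coordinates of $e^{-\sqrt d/2}\hat x$. With probability at least $0.99$, it gives $Q_1,\dots,Q_N$ such that each $e^{\sqrt d/2}2^{-r}Q_a(W)$ is within $2e^{\sqrt d/2}2^{-r}$ of the corresponding coordinate of $\mathbb E\hat x$. This is less than $\rho/8$, because $\rho\ge ce^{-\sqrt d/2}$.

The guess $\arg\max_aQ_a(W)$ is then correct with probability at least $0.98$, which contradicts Lemma 5. Hence some instance has $\|A(\mathbb E\hat x-x^*)\|^2\ge\rho^2/128\ge cd/m$. ∎

### 9.6 Proofs of Results in Section 6

**Proof of Theorem 3.** Let $\eta=\kappa^{-1/2}\le1/2$ and $\theta=1-\eta^2$, so that the instances lie in $\mathcal P_\kappa$. By (3), the nuclear norm of $\Lambda(X)$ is at most $\kappa\|X\|_F^2/2$. A chi-squared tail bound makes this at most $5\kappa Md$ with probability at least $1-e^{-d}$. The same holds for $X_0$. Since $M\le C(m+r+\log d)$ and $s\ge cd/(T+1)^2$, condition (H) holds with
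$$h=C\kappa(T+1)^2(m+r+B/d)\log^2d .$$

Generate the vectors of the tree one at a time, parents first. Each is conditionally uniform on the unit sphere of a subspace of dimension at least $n/2$. Its inner product with a given earlier vector exceeds $\mu=\eta^2/2$ in absolute value with probability at most $2e^{-\mu^2n/4}$. There are at most $e^{Ch(T+1)}$ pairs. The hypothesis of the theorem makes $h(T+1)$ a sufficiently small multiple of $\mu^2n$. So some tree satisfies Lemma 5 and has all these inner products at most $\mu$ in absolute value.

Take $\gamma=1-\eta$, $\rho=(1-\eta)^2$ and $\alpha^2=\eta/2$. Then $\|x_P\|^2\le2\alpha^2/(1-\rho^2)\le1$. For any two leaves,
$$\langle t,t'\rangle\le\mu\Big(\sum_{j=i}^T\rho^j\Big)^2\le\mu\,\frac{1+\rho}{1-\rho}\,\|t\|^2\le\eta\|t\|^2 .$$
Since $\theta-\gamma=\eta(1-\eta)$, the left side of (4) is at least $\eta(1-\eta)^3$. The right side is at most $\eta(1+\eta)(1-\eta)^4\le\eta(1-\eta)^3$. So every leaf satisfies (4).

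Sibling vectors are at distance at least $\sqrt{2-2\mu}\ge1$. Lemma 7 with $\delta=1$ gives
$$\operatorname{err}(\hat x)\ge\tfrac14\,\eta^2\cdot\frac\eta2\cdot(1-\eta)^{4T+2}\ge\tfrac1{32}\,\kappa^{-3/2}\big(1-\kappa^{-1/2}\big)^{4T}.\qquad∎$$
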